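# PLUGIn revisited: A sharp width threshold and recovery guarantees polynomial in depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a latent vector $x^*$ from $\mathcal G(x^*)+\epsilon$, where $\mathcal G$ is a $d$-layer ReLU network with Gaussian weights and widths $n_0,\dots,n_d$. Joshi, Li, Plan and Yılmaz proved that their PLUGIn iteration succeeds when $n_i\gtrsim 5^in_0$, up to logarithms. We show that the iteration is governed by the single number $\kappa=n_0\sum_{i=1}^d2^i/n_i$. If $\kappa$ is below an absolute constant, PLUGIn converges from every initialization, up to a noise term, with contraction factor $O(\sqrt\kappa)$. No logarithmic factors are needed. This condition is sharp: for large, wide networks, $x^*$ is attracting when $\kappa<1$ and unstable for every step size when $\kappa>1$. We then show that inserting fixed, data-independent gates into the static matrix of PLUGIn removes the exponential cost of depth. The gated iteration converges globally at rate $1/2$ once $n_i\gtrsim d^7n_0$, at any noise level. For small noise, one reset of the gates brings the reconstruction error to $O(\sqrt{n_0/n_d}\,\|\epsilon\|)$.

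## 1 Introduction

Our goal is to estimate $x^*\in\mathbb R^{n_0}$ from

$$y=\mathcal G(x^*)+\epsilon,\qquad \mathcal G(x)=\sigma(A_d\,\sigma(A_{d-1}\cdots\sigma(A_1x)\cdots)).\tag{1}$$

Here $\sigma$ is the ReLU, the matrices $A_i\in\mathbb R^{n_i\times n_{i-1}}$ are known, and $\epsilon$ is noise. This task underlies the use of generative networks as priors in denoising and compressive sensing [2].

The least squares problem for (1) is non-convex, so recovery guarantees usually assume Gaussian weights. Early results for gradient methods required each layer to be wider than the previous one by a logarithmic factor times a polynomial in $d$ [3, 4, 5]. The logarithm was removed in [6]. The layerwise method of [7] also relies on expansion. Joshi, Li, Plan and Yılmaz [1] allowed contractive layers by using the iteration

$$\textbf{PLUGIn:}\qquad x^{k+1}=x^k-\eta A_1^\intercal A_2^\intercal\cdots A_d^\intercal\big(\mathcal G(x^k)-y\big).\tag{2}$$

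It needs only evaluations of $\mathcal G$ and one static matrix. They proved geometric convergence, up to an error of order $2^d\sqrt{n_0/n_d}\|\epsilon\|$ in both $x^*$ and $\mathcal G(x^*)$, provided

$$n_i\ge C\,5^in_0\log\prod_{j<i}\frac{en_j}{n_0},\qquad i\in[d].\tag{3}$$

A compressive version appears in [9]. Cocola [8] later showed that subgradient descent with a negation step succeeds when $5^i$ is replaced by a large power of $d$. That method uses a new Jacobian at each step, and its guarantee requires small noise. Matzberger and Prochno [10] studied the information-theoretic cost of depth under adversarial noise.

These results leave two questions. Which widths does PLUGIn really need? Must a method with one static matrix pay exponentially for depth? To answer the second, we consider

$$\textbf{Gated PLUGIn:}\qquad x^{k+1}=x^k-\eta A_1^\intercal D_1A_2^\intercal D_2\cdots D_{d-1}A_d^\intercal\big(\mathcal G(x^k)-y\big),\tag{4}$$

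where the $D_i$ are diagonal $0/1$ matrices that stay fixed during the iteration. Freezing a Jacobian is the classical chord method, which is normally only locally convergent. We obtain global convergence by freezing at a virtual input orthogonal to the whole latent space. Our contributions are as follows.

1. We replace (3) by $\kappa:=n_0\sum_i2^i/n_i\le c$. We also improve the rate, the reconstruction error and the success probability of [1].
2. We show that this condition is optimal, and that the local stability of PLUGIn has a phase transition exactly at $\kappa=1$.
3. We prove that (4) converges globally when $n_i\ge Cd^7n_0$. For a fixed $x^*$, our analysis improves on [8] in width, rate and admissible noise, and, after one reset of the gates, in final error.

**Organization of the paper**: Section 2 contains the theorems and compares them with earlier work. Section 3 explains the method, and Section 4 gives an extension and the limitations. Complete proofs are in the appendices.

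### 1.1 Notations

We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ for the Euclidean or operator norm. For a random matrix $Z$, put $\|Z\|_{L^r}=(\mathbb E\|Z\|^r)^{1/r}$. The closed ball is $\mathbb B(x,r)$, and $\operatorname{avg}_{\mathbb B}$ is the Lebesgue average over $\mathbb B$. The letters $C,c$ denote positive absolute constants whose values may change. Throughout, $p=10n_0$.

Let $\mathcal G_i$ be the map given by the first $i$ layers, with $\mathcal G_0(x)=x$. Starting from $J_0=U_0=I$, define

$$D_i(x)=\operatorname{diag}\big(A_i\mathcal G_{i-1}(x)>0\big),\qquad J_i(x)=\sqrt2\,D_i(x)A_iJ_{i-1}(x),\qquad U_i=A_iU_{i-1}.$$

Then $2^{i/2}\mathcal G_i(x)=J_i(x)x$, and $J_i$ is the derivative of $2^{i/2}\mathcal G_i$ almost everywhere.

## 2 Main Results

We use the probabilistic model of [1]:

A1. The matrices $A_i$ are independent, and $A_i$ has i.i.d. $\mathcal N(0,1/n_i)$ entries.

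A2. The vector $x^*$ is fixed. The noise $\epsilon$ is independent of the weights and of any randomness in the algorithm.

The widths enter through

$$\kappa=n_0\sum_{i=1}^d\frac{2^i}{n_i}\qquad\text{and}\qquad\tau=n_0\sum_{i=1}^d\frac1{n_i}.$$

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with $C_0\sqrt{c_0}\le\frac12$ such that the following holds. Assume A1, A2 and $\kappa\le c_0$. With probability at least $1-3e^{-10n_0}$,*

$$\|\mathcal G(x)-\mathcal G(x^*)\|\le C2^{-d/2}\|x-x^*\|\quad\text{for all }x\in\mathbb R^{n_0},\tag{5}$$

*and the iterates of (2) with $\eta=\theta2^d$ satisfy*

$$\|x^k-x^*\|\le\alpha^k\|x^0-x^*\|+\frac{C\theta}{1-\alpha}2^d\sqrt{n_0/n_d}\,\|\epsilon\|$$

*for all $x^0$, all $k$, and all $\theta>0$ such that $\alpha:=|1-\theta|+C_0\theta\sqrt\kappa<1$.*

Taking $\theta=1$ gives the following.

**Corollary 1.** *On the event of Theorem 1, the iterates with $\eta=2^d$ satisfy, for all $x^0$ and $k$,*

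$$\|\mathcal G(x^k)-\mathcal G(x^*)\|\le C2^{-d/2}(C_0\sqrt\kappa)^k\|x^0-x^*\|+C\sqrt{2^dn_0/n_d}\,\|\epsilon\|.$$

The next theorem shows that $\kappa$ is the right parameter.

**Theorem 2.** *Assume A1 and A2, with $x^*\ne0$ and $\epsilon=0$. Consider a sequence of architectures with $n_0\to\infty$, $\tau\to0$ and $\kappa\to\kappa_\infty\in(0,\infty]$. The following hold with probability tending to one.*

*(a) If $\kappa_\infty<1$, then for every $\eta\in(0,2^d]$, PLUGIn converges geometrically to $x^*$ from all points in a neighbourhood of $x^*$.*

*(b) If $\kappa_\infty>1$, then for every $\eta>0$, the derivative of the PLUGIn update at $x^*$ has spectral radius greater than one. Moreover, for any step size $\eta>0$ chosen independently of the weights, the set of $x^0$ for which $x^k\to x^*$ has Lebesgue measure zero.*

We now specify the gates in (4). Draw an independent probe $g\sim\mathcal N(0,I_{n_1}/n_1)$, and set $v_1=\sigma(g)$ and $v_i=\sigma(A_iv_{i-1})$. The *probe gates* are $D_i=\operatorname{diag}(v_i>0)$. They cost one forward pass and do not depend on $y$. The step size comes from the ReLU angle recursion [3, 11]:

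$$\vartheta_0=\frac\pi2,\qquad\cos\vartheta_{i+1}=\frac{(\pi-\vartheta_i)\cos\vartheta_i+\sin\vartheta_i}{\pi},\qquad\lambda_i=\prod_{j=0}^{i-1}\Big(1-\frac{\vartheta_j}\pi\Big),$$

with all $\vartheta_i\in[0,\pi]$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following holds. Assume A1, A2 and $d^6\tau\le c_1$. Put $\nu=\sqrt{2^dn_0/n_d}\,\|\epsilon\|$ and $\rho=c_2/d$.*

*(a) Run (4) with the probe gates and $\eta=2^d/\lambda_{d-1}$. With probability at least $1-3e^{-10n_0}$, (5) holds and, for all $x^0$ and $k$,*

$$\|x^k-x^*\|\le2^{-k}\|x^0-x^*\|+Cd^3\nu.$$

*(b) Suppose also that $x^*\neq0$ and $d^4\nu\le c_1\|x^*\|$. Let $\hat x$ be the result of $\lceil\log_2(4/\rho)\rceil$ iterations of (a), started at $0$. Draw $z$ uniformly from $\mathbb B(\hat x,\rho\|\hat x\|/4)$. Restart (4) at $x^0=\hat x$ with gates $D_i(z)$ and $\eta=2^d$. With probability at least $1-5e^{-10n_0}$, for all $k$,*

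$$\|x^k-x^*\|\le2^{-k}\|x^*\|+C\nu,\qquad\|\mathcal G(x^k)-\mathcal G(x^*)\|\le C2^{-k-d/2}\|x^*\|+C\sqrt{n_0/n_d}\,\|\epsilon\|.$$

The factor $2^{d/2}$ in $\nu$ only reflects normalization, since $\mathbb E\|\mathcal G(x)\|^2=2^{-d}\|x\|^2$.

**Remark 1** (Comparison to the original guarantee). Condition (3) implies $\kappa\le C^{-1}\sum_i(2/5)^i$, and our $\alpha$ is at most the value $|1-\theta|+\theta/2$ used in [1]. So Theorem 1 contains [1, Theorem 1], up to absolute constants. It also covers $n_i\ge Ci^22^in_0$, and any widths that are all at least $C2^dn_0$. The reconstruction error improves by a factor $2^{d/2}$. The failure probability in [1] is $2(k+3)e^{-10n_0}$, whereas ours covers all iterations and initializations at once. In particular, we obtain exact convergence when $\epsilon=0$.

**Remark 2** (Sharpness). Take $n_1=\dots=n_d=n$, with $n_0,d\to\infty$ and $n/(dn_0)\to\infty$. Theorem 2 places the transition at $n\sim2^{d+1}n_0$. Choosing $n=\lceil b^dn_0\rceil$ with $b<2$ arbitrarily close to $2$ shows that the base $5$ in (3) cannot be lowered below $2$, whatever the step size. For $n=d^8n_0$, PLUGIn fails while gated PLUGIn succeeds.

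**Remark 3** (Comparison to guarantees for subgradient descent). The strongest earlier result we know for networks with contractive layers is [8, Theorem 5.4], together with its denoising counterpart. Write $\mathcal L_i=\log\prod_{j\le i}(en_j/n_0)$ and suppress absolute constants.

| | Cocola [8] | Theorem 3 |
|---|---|---|
| Sufficient $n_i/n_0$ | $\operatorname{poly}(1/\varepsilon)\,\mathcal L_{i-1}$, with $\varepsilon\lesssim d^{-90}$ | $d^7$ |
| Contraction factor | $1-c/d^2$, after an initial phase | $1/2$, from the first step |
| Depth factor in the noise restriction | $d^{-42}$ | no restriction in (a); $d^{-4}$ in (b) |
| Factor multiplying $\sqrt{n_0/n_d}\,\lVert\epsilon\rVert$ in the reconstruction error | $\sqrt{\mathcal L_d}$ | $d^3$ in (a); $1$ in (b) |

## 3 Proof Outline

The proofs in [1, 8] take union bounds over the linear pieces of the network, which produces logarithmic factors. We instead reduce the analysis to the derivative at one fixed point.

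**From One Point to All Points**

Call a jointly measurable random function $f\ge0$ on $\mathbb R^{n_0}$ *isotropic* if $f(tx)=f(x)$ for $t>0$, and $f(O\,\cdot)$ has the same law as $f$ for every orthogonal $O$. Let $e_1$ be the first coordinate vector.

**Lemma 1.** *Let $E:\mathbb R^{n_0}\to\mathbb R^N$ be a random Lipschitz map with $\|\nabla E\|\le f$ almost everywhere, where $f$ is isotropic. Fix $x^*$. With probability at least $1-e^{-p}$,*

$$\|E(x)-E(x^*)\|\le16e\,\|f(e_1)\|_{L^p}\|x-x^*\|\quad\text{for all }x.$$

The ingredients are classical: Morrey's inequality, the Hardy–Littlewood maximal inequality, and transference in the style of Calderón [12]. For estimates of global Lipschitz constants of random networks by chaining, see [13].

**The Ungated Case**

We apply Lemma 1 to $E(x)=2^dU_d^\intercal\mathcal G(x)-x$. Its derivative is $M(x)-I$, where

$$M(x)=2^{d/2}U_d^\intercal J_d(x).$$

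For fixed $x\ne0$, the matrices $2^{i/2}U_i^\intercal J_i(x)$ form a martingale whose $i$-th increment has size $\sqrt{2^in_0/n_i}$. The increments add in squares, which gives $\sqrt\kappa$.

For Theorem 2, we run a second martingale backwards through the layers. It shows that $(M(x^*)-I)/\sqrt\kappa$ is conditionally Gaussian and close to a matrix with i.i.d. entries. The stability threshold then arises as in May's criterion for random linear systems [14].

**The Gated Case**

Append $g$ to $A_1$ as an extra column. The probe gates are then the gates of the new coordinate vector $z$, which makes the same angle $\pi/2$ with every nonzero latent vector. We show that, as a result, the latent block of $J_i(z)^\intercal J_i(x)$ is within $O(\sqrt\tau)$ of $\lambda_iI$. Since $\lambda_{d-1}$ is of order $d^{-3}$, the relative error is $O(d^3\sqrt\tau)$, and Lemma 1 applies again. The last layer is left ungated so that the noise term is conditionally a centred Gaussian vector.

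## 4 Final Remarks

**Extension to compressive measurements**

Suppose $y=\Phi\mathcal G(x^*)+\epsilon$, where $\Phi\in\mathbb R^{m\times n_d}$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of everything else. Replace the residual in (2) and (4) by $\Phi^\intercal(\Phi\mathcal G(x^k)-y)$. In Lemma 3 below, $\Phi$ is one more layer with an identity gate, and it contributes one more martingale increment. The proofs of Theorems 1 and 3 then apply with $\kappa+2^dn_0/m$ and $\tau+n_0/m$ in place of $\kappa$ and $\tau$, and with $m$ in place of $n_d$ in the noise terms.

**Limitations**

For $c_0<\kappa<1$ we prove only local convergence, and only in the asymptotic regime of Theorem 2. We do not claim that the powers of $d$ in Theorem 3 are optimal. As in [1], the weights are Gaussian and $x^*$ is fixed, whereas the deterministic conditions in [8] cover all $x^*$ simultaneously. We report no numerical experiments.

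# Appendices

We condition on $\epsilon$ throughout. In each theorem, $\tau$ may be taken below any prescribed absolute constant. Since $n_i\ge n_0/\tau$ for $i\ge1$, these widths exceed any required constant multiple of $p$. Standard facts on nets and on the sub-exponential norm $\|\cdot\|_{\psi_1}$ are from [15, Sections 2.7, 4.2 and 4.4].

## A Some Results on Random Matrices

We start with a Burkholder-type inequality.

**Lemma 2.** *Let $r\ge2$. Let $(\xi_i)$ be a finite martingale difference sequence for a filtration $(\mathcal F_i)$, consisting of matrices with at most $r$ rows and columns. Let $m_i\ge r$ be integers and let $b_i\ge0$ be $\mathcal F_{i-1}$-measurable. Suppose that for all unit vectors $u,v$, conditionally on $\mathcal F_{i-1}$, the variable $u^\intercal\xi_iv$ is distributed as a sum of at most $m_i$ independent centred variables with $\psi_1$-norm at most $b_i/m_i$. Then $Z=\max_l\|\sum_{i\le l}\xi_i\|$ satisfies*

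$$\|Z\|_{L^r}\le C\Big(r\sum_i\|b_i\|_{L^{4r}}^2/m_i\Big)^{1/2}.$$

*Proof.* Put $W^2=\sum_ib_i^2/m_i$, and first suppose $W\le s$ for a constant $s>0$. Then $b_i/m_i\le s/\sqrt r$. For $\mu=\pm c\sqrt r/s$, we therefore have

$$\mathbb E\big[e^{\mu u^\intercal\xi_iv}\mid\mathcal F_{i-1}\big]\le e^{C\mu^2b_i^2/m_i}.$$

The associated exponential supermartingale shows that $Y=\sum_iu^\intercal\xi_iv$ satisfies $\mathbb Ee^{|\mu Y|}\le2e^{Cr}$. Since $t^{2r}\le(2r)^{2r}e^t$ for $t\ge0$, we get $\|Y\|_{L^{2r}}\le C\sqrt r\,s$. Taking the maximum over two $\frac14$-nets, each of size at most $9^r$, costs an absolute factor in $L^{2r}$. Doob's inequality now gives $\|Z\|_{L^{2r}}\le C\sqrt r\,s$.

In general, put $s_j=2^j\|W\|_{L^{4r}}$. Define $Z_j$ like $Z$, using the predictably stopped differences $\xi_i\mathbf 1\{\sum_{l\le i}b_l^2/m_l\le s_j^2\}$. Then $Z\le Z_0+\sum_{j\ge1}Z_j\mathbf 1\{W>s_{j-1}\}$. By the Cauchy–Schwarz and Markov inequalities,

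$$\|Z\|_{L^r}\le C\sqrt r\Big(s_0+\sum_{j\ge1}s_j4^{-(j-1)}\Big)\le C\sqrt r\,\|W\|_{L^{4r}}.$$

Minkowski's inequality for $W^2$ finishes the proof. $\square$

From now on, $\mathcal F_i$ is generated by $A_1,\dots,A_i$. A *chain* is a sequence $X_0=I$, $X_i=\Lambda_iA_iX_{i-1}$, where each gate $\Lambda_i$ is either $I$ or $\sqrt2\operatorname{diag}(A_ih>0)$ for an $\mathcal F_{i-1}$-measurable vector $h$. Both $(U_i)$ and $(J_i(x))$ are chains. In the next two lemmas, $A_1$ may have $n_0$ or $n_0+1$ columns. Moments like those in part (a) below were studied in [16].

**Lemma 3.** *Let $X,Y$ be chains, let $w_i\in\mathbb R$, and put $\xi_i=X_i^\intercal Y_i-\mathbb E[X_i^\intercal Y_i\mid\mathcal F_{i-1}]$. Then*

*(a)* $\|X_i\|_{L^{24p}}\le C$;

*(b)* $\big\|\max_l\|\sum_{i\le l}w_i\xi_i\|\big\|_{L^{3p}}\le C\big(n_0\sum_iw_i^2/n_i\big)^{1/2}$;

*(c)* $\|X_{d-1}^\intercal A_d^\intercal\epsilon\|_{L^p}\le C\sqrt{n_0/n_d}\,\|\epsilon\|$.

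*Proof.* (a) Fix a unit vector $u$ and condition on $\mathcal F_{i-1}$. Then $\|X_iu\|^2=\zeta\|X_{i-1}u\|^2$, where $\zeta\ge0$ is a sum of $n_i$ independent variables with $\psi_1$-norm at most $C/n_i$. Symmetry of the rows of $A_i$ gives $\mathbb E\zeta\le1$. For $r=12p$,

$$\mathbb E\zeta^r\le\mathbb Ee^{r(\zeta-1)}\le e^{Cr^2/n_i}.$$

Iterating gives $\|X_iu\|_{L^{24p}}\le e^{C\tau}$. Now use a $\frac12$-net of size at most $5^{n_0+1}$.

(b) Given $\mathcal F_{i-1}$, the variable $u^\intercal X_i^\intercal Y_iv$ is a sum of independent terms, one for each row $a$ of $A_i$. Each term is bounded in absolute value by $2|\langle a,X_{i-1}u\rangle\langle a,Y_{i-1}v\rangle|$. Apply Lemma 2 with $r=3p$, $m_i=n_i$ and $b_i=C|w_i|\|X_{i-1}\|\|Y_{i-1}\|$. By (a), $\|b_i\|_{L^{12p}}\le C|w_i|$.

(c) Given $\mathcal F_{d-1}$, this vector is centred Gaussian with covariance $\|\epsilon\|^2X_{d-1}^\intercal X_{d-1}/n_d$. Its conditional $L^p$-norm is at most $C\sqrt{p/n_d}\,\|\epsilon\|\|X_{d-1}\|$. Apply (a). $\square$

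**Lemma 4.** *Fix $x\ne0$ and write $J_i=J_i(x)$. For $0\le j\le l\le d$, put $T_{j,l}=2^{(l-j)/2}(A_l\cdots A_{j+1}J_j)^\intercal J_l$. Then*

$$\|T_{j,l}-I\|_{L^p}\le C\Big(n_0\sum_{i=1}^l\frac{2^{\max(i-j,0)}}{n_i}\Big)^{1/2}.$$

*Also, $\max_i\|J_i^\intercal J_i-I\|$ and $\max_i\|U_i^\intercal U_i-I\|$ have $L^{3p}$-norm at most $C\sqrt\tau$.*

*Proof.* We have

$$\mathbb E\big[2A_i^\intercal D_i(x)A_i\mid\mathcal F_{i-1}\big]J_{i-1}=J_{i-1}.\tag{6}$$

If $\mathcal G_{i-1}(x)\ne0$, this follows from symmetry of the rows. Otherwise $D_{i-1}(x)=0$, and both sides vanish.

Let $X_i=J_i$ for $i\le j$ and $X_i=A_iX_{i-1}$ for $i>j$. Put $w_i=2^{\max(i-j,0)/2}$. By (6), $w_iX_i^\intercal J_i$ is a martingale that starts at $I$ and equals $T_{j,l}$ at time $l$. Apply Lemma 3(b), with the weights set to zero after time $l$. The last claim follows in the same way, since $J_i^\intercal J_i$ and $U_i^\intercal U_i$ are martingales. $\square$

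We need two published results for Theorem 2.

**Theorem 4.** *Let $\Gamma$ be a real $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and let $n\to\infty$.*

*(a)* ([17]) *For each fixed integer $t\ge1$ and each $\delta>0$, $\mathbb P(\|\Gamma^t\|\le t+1+\delta)\to1$.*

*(b)* ([18]) *The empirical eigenvalue measure of $\Gamma$ satisfies a large deviation principle at speed $n^2$ in the weak topology. The rate function is good and vanishes only at the uniform law on the unit disc.*

**Lemma 5.** *Let $X=F+L\Gamma R$, where $(F,L,R)$ is independent of $\Gamma$, and $\|F\|$, $\|L-I\|$, $\|R-I\|$ tend to zero in probability. Fix $a\in(0,1)$. With probability tending to one, $X$ has spectral radius at most $1/a$ and has an eigenvalue with real part less than $-a$.*

*Proof.* Choose $t$ with $t+2\le a^{-t}$. By Theorem 4(a), $\|\Gamma\|$ is bounded in probability, so $\|X^t-\Gamma^t\|\to0$ in probability. Hence $\|X^t\|\le t+2$ with probability tending to one. This proves the first claim.

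Let $\mathcal A$ be the set of matrices whose eigenvalues all have real part at least $-a$. The probability measures supported in that half-plane form a closed set that excludes the uniform law on the disc. By Theorem 4(b), there is $\beta>0$ with $\mathbb P(\Gamma\in\mathcal A)\le e^{-\beta n^2}$ for large $n$.

Condition on $(F,L,R)$, and suppose the three norms are at most a small number $\delta$. Then $\sqrt nX$ is a Gaussian vector in $\mathbb R^{n^2}$. Its mean has squared norm at most $\delta^2n^2$, and its covariance has eigenvalues in $[(1-\delta)^4,(1+\delta)^4]$. In one dimension, the density of $\mathcal N(\mu,v)$ relative to $\mathcal N(0,1)$ has second moment

$$\big(1-(v-1)^2\big)^{-1/2}e^{\mu^2/(2-v)}.$$

After diagonalizing the covariance, we see that the density of $X$ relative to $\Gamma$ has second moment at most $e^{C\delta^2n^2}$. By Cauchy–Schwarz, the conditional probability of $X\in\mathcal A$ is at most $e^{(C\delta^2-\beta)n^2/2}$. This tends to zero for a sufficiently small fixed $\delta$. $\square$

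## B Proofs for Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $r=\|x-x^*\|>0$, $\mathbb B=\mathbb B(x^*,r)$ and $w\in\mathbb B$. For almost every $z\in\mathbb B$,

$$\|E(z)-E(w)\|\le2r\int_0^1f(w+s(z-w))\,ds.$$

The ball $w+s(\mathbb B-w)$ lies in $\mathbb B$ and has relative volume $s^{n_0}$. Averaging over $z$ and using Hölder's inequality gives

$$\|E(w)-\operatorname{avg}_{\mathbb B}E\|\le2r\int_0^1s^{-n_0/p}\,ds\;(\operatorname{avg}_{\mathbb B}f^p)^{1/p}.$$

The integral is at most $2$. Taking $w=x$ and $w=x^*$, we obtain the deterministic bound

$$\|E(x)-E(x^*)\|\le8r\,\big(\operatorname{avg}_{\mathbb B(x^*,r)}f^p\big)^{1/p}.\tag{7}$$

Define $\mathcal M\varphi(w)=\sup_{r>0}\operatorname{avg}_{\mathbb B(w,r)}\varphi$. For $\varphi\ge0$, the Hardy–Littlewood inequality states that

$$\operatorname{vol}\{\mathcal M\varphi>s\}\le\frac{3^{n_0}}s\int\varphi.\tag{8}$$

Take $\varphi=f^p$. By homogeneity, it has the same average $\bar\varphi$ on every ball centred at $0$. By isotropy, $\mathbb E\bar\varphi=\mathbb Ef(e_1)^p$.

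Let $w\in\mathbb B(0,1)$. If $r>1$, then $\mathbb B(w,r)\subseteq\mathbb B(0,2r)$, so the average over $\mathbb B(w,r)$ is at most $2^{n_0}\bar\varphi$. For $r\le1$, apply (8) to $\varphi\mathbf 1_{\mathbb B(0,2)}$. Together, these show that the fraction of $w\in\mathbb B(0,1)$ with $\mathcal M\varphi(w)>s$ is at most $(2^{n_0}+6^{n_0})\bar\varphi/s$.

The law of $\mathcal M\varphi(w)$ is the same for every $w\ne0$. Taking expectations gives

$$\mathbb P(\mathcal M\varphi(x^*)>s)\le8^{n_0}\,\mathbb Ef(e_1)^p/s.$$

This also holds for $x^*=0$, since $\mathcal M\varphi(0)=\bar\varphi$. Choose $s=(2e\|f(e_1)\|_{L^p})^p$ and apply (7). $\square$

*Proof of Theorem 1.* Replacing $A_1$ by $A_1O$, with $O$ orthogonal, preserves the law of the weights. It changes $J_d(x)$ to $J_d(Ox)O$ and $M(x)$ to $O^\intercal M(Ox)O$. Thus $\|J_d(x)\|$ and $\|M(x)-I\|$ are isotropic.

Lemmas 1 and 3(a), applied to $2^{d/2}\mathcal G$, give (5) with probability at least $1-e^{-p}$. This step uses only that $\tau$ is small.

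Since $M=T_{0,d}$, Lemma 4 gives $\|M(e_1)-I\|_{L^p}\le C\sqrt\kappa$. By Lemma 1, with probability at least $1-e^{-p}$, the map $E(x)=2^dU_d^\intercal\mathcal G(x)-x$ satisfies

$$\|E(x)-E(x^*)\|\le C_0\sqrt\kappa\,\|x-x^*\|\quad\text{for all }x.$$

Decrease $c_0$ so that $C_0\sqrt{c_0}\le\frac12$. By Lemma 3(c) and Markov's inequality, $\|U_d^\intercal\epsilon\|\le C\sqrt{n_0/n_d}\|\epsilon\|$ with probability at least $1-e^{-p}$. Finally,

$$x^{k+1}-x^*=(1-\theta)(x^k-x^*)-\theta\big(E(x^k)-E(x^*)\big)+\theta2^dU_d^\intercal\epsilon.$$

On the three events, $\|x^{k+1}-x^*\|\le\alpha\|x^k-x^*\|+C\theta2^d\sqrt{n_0/n_d}\|\epsilon\|$. Iterating proves the theorem. $\square$

## C Proof for Theorem 2

**Additional notations:** Write $J_i=J_i(x^*)$, $M=M(x^*)$, $S_i=J_i^\intercal J_i$ and $\kappa_i=2^in_0/n_i$. Let $P_i$ be the orthogonal projection onto the range of $J_i$, and put $P_i^\perp=I-P_i$. By Lemma 4, the event $\Omega=\{\max_i\|S_i-I\|\le\frac12\}$ has probability tending to one. On $\Omega$, $P_i=J_iS_i^{-1}J_i^\intercal$ has rank $n_0$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to the operator norm.

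**Lemma 6.** *Under the assumptions of Theorem 2, $(M-I)/\sqrt\kappa$ has the law of a matrix $X$ as in Lemma 5, with $n=n_0$.*

*Proof.* **Step 1: Conditioning.** We use Gaussian conditioning as in [19]. Take two independent copies $(A_i')$, $(A_i'')$ of the weights, and define recursively

$$A_i=A_i'P_{i-1}+A_i''P_{i-1}^\perp.$$

Since $P_{i-1}$ depends only on earlier layers, these matrices satisfy A1. Also $A_iJ_{i-1}=A_i'J_{i-1}$, and $D_i(x^*)$ is determined by $A_iJ_{i-1}x^*$. By induction, all $J_i$ and $P_i$, and hence $\Omega$, depend only on $(A_i')$.

Define

$$V_i=2^{d/2}A_{i+1}^\intercal\cdots A_d^\intercal J_d,\qquad\Sigma_i=\frac{n_0}{n_i}V_i^\intercal V_i,\qquad H_i=\frac{n_0}{n_i}V_i^\intercal P_iV_i.$$

Then $M=U_i^\intercal V_i$ for every $i$, and $\Sigma_d=H_d$. Let $\mathcal B_i$ be generated by all the $A_j'$ and by $A_{i+1}'',\dots,A_d''$. The matrix $V_i$ is $\mathcal B_i$-measurable, and

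$$P_iV_i=P_i(A_{i+1}')^\intercal V_{i+1},\qquad P_i^\perp V_i=P_i^\perp(A_{i+1}'')^\intercal V_{i+1}.\tag{9}$$

**Step 2: The backward martingale.** Since $J_i^\intercal V_i=2^{i/2}T_{i,d}$, on $\Omega$ we have $H_i=\kappa_iT_{i,d}^\intercal S_i^{-1}T_{i,d}$. Put $\beta_i=(\tau+2^{-i}\kappa)^{1/2}$. Lemma 4 gives

$$\mathbb E\,\mathbf 1_\Omega\|H_i-\kappa_iI\|\le C\kappa_i(\beta_i+\beta_i^2).$$

Now $\sum_{i=1}^d\kappa_i\beta_i^2=2\kappa\tau$, and $\sum_{i=1}^d\kappa_i\beta_i\le\kappa\sqrt{2\tau}$ by Cauchy–Schwarz. Hence $\sum_{i=1}^d\|H_i-\kappa_iI\|=o_{\mathbb P}(\kappa)$.

Let $1\le i<d$. By (9), on $\Omega$ and given $\mathcal B_{i+1}$, the matrix $\Sigma_i-H_i$ is distributed as $n_i^{-1}\sum_{j=1}^{n_i-n_0}g_jg_j^\intercal$, with independent $g_j\sim\mathcal N(0,\Sigma_{i+1})$. Define $\zeta_i$ by

$$\Sigma_i=H_i+(1-n_0/n_i)\Sigma_{i+1}+\zeta_i.\tag{10}$$

As $i$ decreases, the matrices $\zeta_i\mathbf 1_\Omega\mathbf 1\{\|\Sigma_{i+1}\|\le2\kappa\}$ form a martingale difference sequence. Lemma 2 applies with $r=p$, $m_i=n_i$ and $b_i=C\kappa$. So the largest norm $Z$ of their partial sums is $O_{\mathbb P}(\kappa\sqrt\tau)$, and

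$$\mathcal R:=\sum_{i=1}^d\|H_i-\kappa_iI\|+2\kappa\tau+Z=o_{\mathbb P}(\kappa).$$

On $\Omega\cap\{\mathcal R\le\kappa\}$, downward induction gives

$$\Big\|\Sigma_i-\sum_{j\ge i}\kappa_jI\Big\|\le\mathcal R,\qquad i\in[d].\tag{11}$$

Indeed, if (11) holds for all indices $j>i$, then $\|\Sigma_j\|\le2\kappa$ for those indices. None of $\zeta_i,\dots,\zeta_{d-1}$ is then truncated, and summing (10) proves (11) for $i$.

**Step 3: Isolating one Gaussian layer.** Choose $\ell$ with $\tau^{-1/2}\le2^\ell<2\tau^{-1/2}$. Since $\kappa\le2^d\tau$ and $\kappa_\infty>0$, eventually $1\le\ell<d$. Also $\sum_{j=1}^\ell\kappa_j\le2^\ell\tau\to0$. Thus (11) and Lemma 4 give

$$\Sigma_{\ell+1}/\kappa=I+o_{\mathbb P}(1),\qquad T_{0,\ell}=I+o_{\mathbb P}(1),\qquad T_{\ell,d}=I+o_{\mathbb P}(\sqrt\kappa).$$

By (9),

$$M=U_\ell^\intercal P_\ell V_\ell+U_\ell^\intercal P_\ell^\perp(A_{\ell+1}'')^\intercal V_{\ell+1}.$$

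Condition on everything except $A_{\ell+1}''$. This determines the first term, as well as $U_\ell$, $P_\ell$ and $V_{\ell+1}$. The second term has the law of $L\Gamma\Sigma_{\ell+1}^{1/2}$, where $L=(U_\ell^\intercal P_\ell^\perp U_\ell)^{1/2}$. On $\Omega$, using Lemma 4 again,

$$U_\ell^\intercal P_\ell V_\ell=T_{0,\ell}S_\ell^{-1}T_{\ell,d}=I+o_{\mathbb P}(\sqrt\kappa),$$

$$L^2=U_\ell^\intercal U_\ell-2^{-\ell}T_{0,\ell}S_\ell^{-1}T_{0,\ell}^\intercal=I+o_{\mathbb P}(1).$$

Take $F=(U_\ell^\intercal P_\ell V_\ell-I)/\sqrt\kappa$ and $R=(\Sigma_{\ell+1}/\kappa)^{1/2}$. $\square$

*Proof of Theorem 2.* On $\Omega$, every $\mathcal G_i(x^*)$ is nonzero, so almost surely no pre-activation at $x^*$ vanishes. Hence $\mathcal G$ is linear near $x^*$. With $\theta=\eta2^{-d}$, the update there is

$$x\mapsto x^*+(I-\theta M)(x-x^*).$$

(a) Apply Lemmas 5 and 6 with $\sqrt{\kappa_\infty}<a<1$. With probability tending to one, $M-I$ has spectral radius less than one. So does $I-\theta M=(1-\theta)I-\theta(M-I)$, for every $\theta\in(0,1]$.

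(b) Apply the same lemmas with $\kappa_\infty^{-1/2}<a<1$. With probability tending to one, $M$ has an eigenvalue $\omega$ with $\operatorname{Re}\omega<1-a\sqrt\kappa<0$. Then $|1-\theta\omega|>1$ for every $\theta>0$.

It follows that $\mathcal S=\{v:(I-\theta M)^kv\to0\}$ is a proper subspace. Any orbit converging to $x^*$ must eventually enter the null set $x^*+\mathcal S$. The update is piecewise affine, with finitely many linear parts of the form $I-\eta U_d^\intercal D_dA_d\cdots D_1A_1$. For fixed $\eta$ and fixed $0/1$ diagonal matrices $D_i$, the determinant is a polynomial in the weights that equals one at zero. Almost surely, all these linear parts are therefore invertible, so preimages of null sets are null. The union of all iterated preimages of $x^*+\mathcal S$ is null, as claimed. $\square$

## D Proof for Theorem 3

**Preliminaries**

We need the following asymptotics, which are known in essence [3, 20]:

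$$\vartheta_i\asymp(i+1)^{-1},\qquad\lambda_i\asymp(i+1)^{-3}.\tag{12}$$

To check them, note that $\cos\vartheta_{i+1}-\cos\vartheta_i=(\sin\vartheta_i-\vartheta_i\cos\vartheta_i)/\pi$. So the positive sequence $\vartheta_i$ decreases to zero, and Taylor expansion gives $\vartheta_{i+1}=\vartheta_i-\vartheta_i^2/(3\pi)+O(\vartheta_i^3)$. Thus $1/\vartheta_{i+1}-1/\vartheta_i\to1/(3\pi)$, which proves the first claim. The second follows because $\log(1-\vartheta_i/\pi)-3\log(\vartheta_{i+1}/\vartheta_i)=O(\vartheta_i^2)$ is summable.

**Lemma 7.** *In a normed space, suppose $\delta_0=0$ and $\delta_{i+1}=(1-\gamma_i)\delta_i+f_i+\chi_{i+1}$. Assume $\gamma_i\in[0,1]$, $\|f_i\|\le a\gamma_i$ and $\|\chi_1+\dots+\chi_i\|\le b$ for all $i$. Then $\|\delta_i\|\le a+2b$.*

*Proof.* With $\Xi_i=\chi_1+\dots+\chi_i$, we have $\delta_{i+1}-\Xi_{i+1}=(1-\gamma_i)(\delta_i-\Xi_i)+f_i-\gamma_i\Xi_i$. By induction, $\|\delta_i-\Xi_i\|\le a+b$. $\square$

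Now fix unit input vectors $x,z$, allowing $A_1$ to have $n_0$ or $n_0+1$ columns. Put

$$J_i=J_i(x),\quad\tilde J_i=J_i(z),\quad h_i=J_ix,\quad\tilde h_i=\tilde J_iz,\quad K_i=\tilde J_i^\intercal J_i,\quad\xi_i=K_i-\mathbb E[K_i\mid\mathcal F_{i-1}],$$

$$\Delta=\max_{i\le d}\max\big\{\|J_i^\intercal J_i-I\|,\ \|\tilde J_i^\intercal\tilde J_i-I\|,\ \|\xi_1+\dots+\xi_i\|\big\}.$$

Always $\|K_i\|\le1+\Delta$. Also define $\hat K(z,x)=\sqrt2\,(A_d\tilde J_{d-1})^\intercal J_d$. By (6), its conditional mean given $\mathcal F_{d-1}$ is $K_{d-1}$. Lemmas 3(b) and 4 give

$$\|\Delta\|_{L^{3p}}\le C\sqrt\tau,\qquad\|\hat K(z,x)-K_{d-1}\|_{L^p}\le C\sqrt\tau.\tag{13}$$

Suppose $\Delta\le\frac12$. Let $u_i,\tilde u_i$ be the unit vectors along $h_i,\tilde h_i$, and let $\phi_i$ be the angle between them. The Gaussian formula for $\mathbb E[2A_{i+1}^\intercal D_{i+1}(z)D_{i+1}(x)A_{i+1}\mid\mathcal F_i]$ from [3] gives

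$$K_{i+1}=\tilde J_i^\intercal Q_iJ_i+\xi_{i+1},\qquad Q_i=\Big(1-\frac{\phi_i}\pi\Big)I+\frac{\sin\phi_i}\pi R_i.\tag{14}$$

Here $R_i$ is the symmetric matrix of norm one that swaps $u_i,\tilde u_i$ and vanishes on their orthogonal complement.

Put $s_i=z^\intercal K_ix=\langle\tilde h_i,h_i\rangle$ and $r_i=\|h_i\|\|\tilde h_i\|$. Then $|r_i-1|\le\Delta$ and $|s_i-\cos\phi_i|\le\Delta$. By (14),

$$s_{i+1}=\Psi(s_i,r_i)+z^\intercal\xi_{i+1}x,\qquad\Psi(s,r):=\Big(1-\frac\phi\pi\Big)s+\frac{r\sin\phi}\pi,\quad\phi=\arccos\frac sr.\tag{15}$$

On the convex cone $|s|\le r$, $r>0$, direct calculation gives $\Psi(s,r)\ge s$ and $\nabla\Psi=(1-\phi/\pi,\ \sin\phi/\pi)$.

**Lemma 8.** *Let $A_1$ have $n_0+1$ columns and let $z$ be the last coordinate vector. Let $\iota:\mathbb R^{n_0}\to\mathbb R^{n_0+1}$ be the coordinate inclusion onto $z^\perp$. If $x\perp z$ is a fixed unit vector and $d^6\tau\le1$, then*

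$$\|\iota^\intercal\hat K(z,x)\iota-\lambda_{d-1}I\|_{L^p}\le C\sqrt\tau.$$

*Proof.* Put $N_i=\iota^\intercal K_i\iota-\lambda_iI$ and $N=\max_{i\le d}\|N_i\|$. In Steps 1–3 we assume $\Delta\le c_3d^{-2}$, for a small absolute constant $c_3$, and prove $N\le C\Delta$. By (12), we may assume $\Delta\le\vartheta_i^2$ for all $i\le d$.

**Step 1: The angles.** Let $\delta_i=s_i-\cos\vartheta_i$, so $\delta_0=0$. Since $\cos\vartheta_{i+1}=\Psi(\cos\vartheta_i,1)$, the mean value theorem and (15) give, for some $\gamma_i\in[0,1]$,

$$\delta_{i+1}=(1-\gamma_i)\delta_i+\frac{\sin(\pi\gamma_i)}\pi(r_i-1)+z^\intercal\xi_{i+1}x.$$

Lemma 7 gives $|\delta_i|\le3\Delta$, so $|\cos\phi_i-\cos\vartheta_i|\le4\Delta$. For $\phi\in[0,\pi]$ and $\vartheta\in[0,\pi/2]$, we have $|\cos\phi-\cos\vartheta|\ge c\vartheta|\phi-\vartheta|$. Hence, for small $c_3$,

$$|\phi_i-\vartheta_i|\le C\Delta/\vartheta_i\le\vartheta_i/2,\qquad\sin\phi_i\asymp\phi_i\asymp\vartheta_i.\tag{16}$$

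**Step 2: The tangent directions.** Let $\Pi$ be the orthogonal projection onto $\{x,z\}^\perp$. Since $\Pi x=0$,

$$\|\Pi J_i^\intercal u_i\|=\|\Pi(J_i^\intercal J_i-I)x\|/\|h_i\|\le C\Delta.$$

The vectors $a_i=\Pi K_i^\intercal z=\Pi J_i^\intercal\tilde h_i$ satisfy $a_0=0$ and, by (14),

$$a_{i+1}=\Big(1-\frac{\phi_i}\pi\Big)a_i+\frac{\sin\phi_i}\pi\|\tilde h_i\|\,\Pi J_i^\intercal u_i+\Pi\xi_{i+1}^\intercal z.$$

Lemma 7 gives $\|a_i\|\le C\Delta$. Define the unit vectors

$$t_i=\frac{\tilde u_i-\cos\phi_i\,u_i}{\sin\phi_i},\qquad\tilde t_i=\sin\phi_i\,u_i-\cos\phi_i\,t_i.$$

We have $x^\intercal J_i^\intercal t_i=\langle h_i,t_i\rangle=0$ and $\iota\iota^\intercal=\Pi+xx^\intercal$. Therefore

$$\|\iota^\intercal J_i^\intercal t_i\|=\|\Pi J_i^\intercal t_i\|\le C\Delta/\vartheta_i,\qquad\|\iota^\intercal J_i^\intercal\tilde t_i\|\le C\vartheta_i+C\Delta/\vartheta_i\le C\vartheta_i.\tag{17}$$

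**Step 3: The matrix recursion.** Evaluating on $u_i$ and $\tilde u_i$ shows that $\sin\phi_i\,R_i=u_it_i^\intercal+\tilde u_i\tilde t_i^\intercal$. So (14) becomes

$$N_{i+1}=\Big(1-\frac{\phi_i}\pi\Big)N_i+F_i+\iota^\intercal\xi_{i+1}\iota,$$

where

$$\pi F_i=(\vartheta_i-\phi_i)\lambda_iI+(\iota^\intercal\tilde J_i^\intercal u_i)(\iota^\intercal J_i^\intercal t_i)^\intercal+(\iota^\intercal\tilde J_i^\intercal\tilde u_i)(\iota^\intercal J_i^\intercal\tilde t_i)^\intercal.$$

Since $x=\iota\iota^\intercal x$ and $\iota^\intercal z=0$,

$$\|\iota^\intercal\tilde J_i^\intercal u_i\|=\frac{\|\iota^\intercal K_ix\|}{\|h_i\|}\le C(\lambda_i+N),\qquad\|\iota^\intercal\tilde J_i^\intercal\tilde u_i\|=\frac{\|\iota^\intercal(\tilde J_i^\intercal\tilde J_i-I)z\|}{\|\tilde h_i\|}\le C\Delta.$$

Combining these bounds with (12), (16) and (17),

$$\|F_i\|\le C\Delta\Big(\frac{\lambda_i+N}{\vartheta_i}+\vartheta_i\Big)\le C\phi_i\Delta(1+d^2N).$$

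As $N_0=0$, Lemma 7 yields $N\le C\Delta+Cd^2\Delta N$. For small $c_3$, this gives $N\le C\Delta$.

**Step 4: Moments.** If $\Delta>c_3d^{-2}$, use $N\le2+\Delta$. In both cases, $N\le C\Delta+C(d^2\Delta)^3$. By (13),

$$\|N\|_{L^p}\le C\sqrt\tau+Cd^6\tau^{3/2}\le C\sqrt\tau.$$

The second bound in (13) completes the proof. $\square$

**Proof for part (a)**

Use the extended first layer $[A_1\ \ g]$, and let $z$ be the last coordinate vector. The probe gates are exactly $D_i(z)$. The static matrix in (4) is $B^\intercal$, where $B=2^{-(d-1)/2}A_dJ_{d-1}(z)\iota$. Hence $E(x)=\eta B^\intercal\mathcal G(x)-x$ has derivative

$$\lambda_{d-1}^{-1}\,\iota^\intercal\hat K(z,\iota x)\iota-I$$

almost everywhere. Its norm is isotropic, as one sees by replacing $A_1$ with $A_1O$ and keeping $g$ fixed. By Lemma 8 and (12), its $L^p$-norm at $e_1$ is at most $Cd^3\sqrt\tau\le C\sqrt{c_1}$.

For small $c_1$, Lemma 1 gives $\|E(x)-E(x^*)\|\le\frac12\|x-x^*\|$ for all $x$. Lemma 3(c) and Markov's inequality give $\|\eta B^\intercal\epsilon\|\le Cd^3\nu$. The bound (5) was proved in Appendix B for small $\tau$. Each of these three statements fails with probability at most $e^{-p}$. The claim follows by iterating

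$$x^{k+1}-x^*=-\big(E(x^k)-E(x^*)\big)+\eta B^\intercal\epsilon.\tag{18}$$

$\square$

**Proof for part (b)**

We return to the original input space. By homogeneity, assume $\|x^*\|=1$. We choose $c_2$ small first, and then $c_1$. For nonzero $z$, put $B_z=2^{-(d-1)/2}A_dJ_{d-1}(z)$ and $E_z(x)=2^dB_z^\intercal\mathcal G(x)-x$. Almost everywhere,

$$\|\nabla E_z(x)\|=f(z,x):=\|\hat K(z,x)-I\|.$$

The function $f$ depends only on the directions of its arguments.

**Step 1: Two nearby points.** Fix unit vectors $x,z$ at angle $\phi_0$, and suppose $\Delta\le\frac12$. Since $\Psi(s,r)\ge s$, (15) gives $\cos\phi_i\ge\cos\phi_0-2\Delta$. Thus $\phi_i\le C(\phi_0+\sqrt\Delta)$. Also $\|Q_i-I\|\le\phi_i$, so summing (14) yields

$$\|K_{d-1}-I\|\le\Delta+Cd(\phi_0+\sqrt\Delta).$$

This also holds when $\Delta>\frac12$, since the left side is at most $2+\Delta$. By (13), for every $x\in\mathbb B(x^*,3\rho)$,

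$$\|f(x^*,x)\|_{L^p}\le C(d\rho+d\tau^{1/4})\le C(c_2+c_1^{1/4})\le\tfrac1{100}.\tag{19}$$

**Step 2: Most choices of $z$ are good.** For fixed nonzero $w,z$, let $\mathcal E(w,z)$ be the event

$$\sup_{0<r\le\rho\|w\|}\operatorname{avg}_{\mathbb B(w,r)}f(z,\cdot)^p>16^{-p}.$$

By homogeneity and orthogonal invariance, its probability depends only on the angle between $w$ and $z$. In particular, it is symmetric in $w,z$.

Put $\mathbb B=\mathbb B(x^*,\rho)$. For $w\in\mathbb B$, all the balls in the supremum lie in $\mathbb B(x^*,3\rho)$. Apply (8) to $f(x^*,\cdot)^p\mathbf 1_{\mathbb B(x^*,3\rho)}$, take expectations, and use (19). This gives

$$\operatorname{avg}_{z\in\mathbb B}\mathbb P(\mathcal E(x^*,z))=\operatorname{avg}_{w\in\mathbb B}\mathbb P(\mathcal E(w,x^*))\le9^{n_0}(0.16)^p.$$

By Lemma 3(c), there is an absolute constant $C_1$ such that $\mathbb P(\|2^dB_z^\intercal\epsilon\|>C_1\nu)\le(2e)^{-p}$ for each fixed $z$. Call $z$ *bad* if this event or $\mathcal E(x^*,z)$ occurs. The expected fraction of bad points in $\mathbb B$ is at most $9^{n_0}(0.16)^p+(2e)^{-p}$.

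**Step 3: The point chosen by the algorithm.** On the event of part (a),

$$\|\hat x-x^*\|\le\rho/4+Cc_1/d\le\rho/2.$$

The ball $\mathbb B(\hat x,\rho\|\hat x\|/4)$ then lies in $\mathbb B$ and has radius at least $\rho/8$. Given the weights and the probe, the density of $z$ is therefore at most $8^{n_0}$ times the uniform density on $\mathbb B$. So the probability that part (a) succeeds and $z$ is bad is at most

$$8^{n_0}\big(9^{n_0}(0.16)^p+(2e)^{-p}\big)\le2e^{-p}.$$

If $z$ is not bad, (7) gives $\|E_z(x)-E_z(x^*)\|\le\frac12\|x-x^*\|$ on $\mathbb B$. As in (18), whenever $x^k\in\mathbb B$,

$$\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|+C_1\nu.$$

For small $c_1$ we have $C_1\nu\le\rho/2$, so all iterates remain in $\mathbb B$. Iterating gives the bound on $\|x^k-x^*\|$, and (5) gives the bound on $\|\mathcal G(x^k)-\mathcal G(x^*)\|$. $\square$
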